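\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cF}{{\cal F}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Memory and Optimality of Truncated Stochastic Approximation Procedures in Regression with a Known Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
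\maketitle

\begin{abstract}
We study recursive estimators that may occupy only $N_t$ states after $t$ observations, in linear regression with a known non-random design. The design may change with time in any way, provided that the leverages vanish and the information diverges, doubling in all directions whenever its determinant grows by a fixed factor. For i.i.d.\ errors with a finite fourth moment, we find the number of states needed for asymptotic linearity with given regular weights, up to a factor that grows arbitrarily slowly. This number depends on how long the weights stay near subspaces of each dimension, and a truncated stochastic approximation procedure with rounding attains it. For Gaussian errors, we show that these procedures form an essentially complete class. Any recursive estimator that converges at the information rate is matched by one of them at all large times, with the same slowly growing factor in memory and an arbitrarily small loss in prior-averaged asymptotic covariance. The results are applied to polynomial trends, to the ordering of observations, and to canonical generalised linear models with a bounded parameter set.
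\end{abstract}

\section{Introduction}

Consider the problem of estimating $\theta\in\R^m$ from observations
\begin{equation}\label{model}
X_t=\vp_t^T\theta+\ve_t,\qquad t=1,2,\dots,
\end{equation}
where the design $\vp_t$ is known and changes with time. Given weights $a_t$, a stochastic approximation (SA) procedure for this problem is
\begin{equation}\label{SA}
Z_t=Z_{t-1}+G_t^{-1}a_t\,(X_t-\vp_t^TZ_{t-1}),\qquad G_t=\sum_{s=1}^ta_s\vp_s^T .
\end{equation}
The choice $a_t=\vp_t$ gives recursive least squares. Sharia and Zhong (2016) studied a wide class of such procedures, with changing regression functions, matrix valued step-sizes and moving truncations (see also Sharia (2014)). They gave conditions for asymptotic linearity, which means that the estimator behaves like a weighted sum of the errors.

The reason for using a recursion is that it need not keep the past. The number of real variables in a recursion does not measure what it keeps, since one real number can encode a whole sample. We therefore count the states that a procedure can occupy at time $t$, and ask two questions. How many states does asymptotic linearity require? If that many are not available, can a procedure of some other kind do better than SA?

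We answer both for model \eqref{model}, under two conditions on the information $I_t=\sum_{s\le t}\vp_s\vp_s^T$. The leverages must vanish while $I_t$ diverges, and the growth of $I_t$ must be balanced between directions (see (D1) and (D2) below). No stationarity of the design is assumed.

Theorem \ref{memory} answers the first question for i.i.d.\ errors with a finite fourth moment, and for weights that are regular in the sense of Section \ref{notation}. Apart from times that carry a small share of the information, and up to a factor that grows arbitrarily slowly, the number of states required is
$$
\Big(\frac{\det I_t}{g_1(t)\cdots g_m(t)}\Big)^{1/2}.
$$
Here $g_r(t)$ is the share of information in the longest window, starting at $t$, in which the weights stay near a subspace of dimension less than $r$. The window $\{t\}$ is always allowed. The numerator accounts for writing down the estimate, and the denominator for updating it. For example, least squares for a polynomial trend with $m$ coefficients requires about $t^{(m^2+1)/2}$ states. For $m$ separate means it requires about $t^\beta$ states, where $\beta$ can be any number in $((m+1)/2,m]$, depending only on the order of the observations.

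Theorem \ref{complete} answers the second question for Gaussian errors. Take any procedure that converges at the rate $I_t^{-1/2}$, however nonlinear or randomised. There is a truncated and rounded version of \eqref{SA}, with the same memory up to an arbitrarily slowly growing factor, whose asymptotic covariance exceeds the prior-averaged error matrix of that procedure by at most a factor $1+\zeta$. Here $\zeta>0$ is arbitrary, and the comparison holds at all large times. The search for the best procedure with a given memory thus reduces to a deterministic choice of weights.

Inference with finite memory goes back to Cover (1969) and Hellman and Cover (1970); see Berg et al.\ (2024) for a survey. Leighton and Rivest (1986) and Berg et al.\ (2021) studied time-invariant machines that estimate a probability. For time-varying machines, Braverman et al.\ (2020) showed that polynomially many states are needed to detect a bias of order $n^{-1/2}$ in $n$ coin tosses, and Braverman et al.\ (2022) showed that the need for polynomially many states begins at bias $n^{-1/3}$. The closest work known to us is Wu et al.\ (2026) on streaming estimation of a $d$-dimensional mean, where the trace of the Fisher information in a $K$-valued state is bounded by $2n(2\log K+d)/\log(n+2)$. These results concern identically distributed observations, so there is no design whose order could matter.

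As in the work on the coin problem, we follow the conditional expectation of the final output given the current state. The main step, Proposition \ref{key}, controls this martingale on all time scales at once. Its proof uses a discrete form of the convex envelope argument behind the parabolic maximum principle of Krylov (1976) and Tso (1985). Restarting with expanding bounds is the device of Chen and Zhu (1986). Section \ref{main} contains the main results and Section \ref{examples} the examples. Three auxiliary lemmas are left to the Appendix.

\section{Main results}\label{main}

\subsection{Notation and preliminaries}\label{notation}

In \eqref{model}, each $\vp_t$ is a non-random, non-zero $m\times q$ matrix. The errors $\ve_t\in\R^q$ are i.i.d.\ with mean zero, identity covariance matrix $\bf I$ and a finite fourth moment. We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix, and $\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues of a symmetric matrix. Symmetric matrices are ordered as quadratic forms. The letters $C$ and $c$ denote positive constants that may change from line to line.

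Let $N_t\ge1$ be non-decreasing. A {\bf procedure with $N_t$ states} is a recursion
$$
M_t=F_t(M_{t-1},X_t,\omega_t),\qquad \hat\theta_t=H_t(M_t),
$$
in which $M_0$ is constant and $M_t$ takes at most $N_t$ values. The $\omega_t$ are i.i.d.\ uniform variables independent of the errors, and $F_t$, $H_t$ are arbitrary measurable maps. These maps may depend on the whole design, so only information about the data is charged to the memory. Let $\cF_t$ be generated by the observations and the $\omega$'s up to time $t$.

Throughout the paper we assume that $I_t$ is invertible for large $t$ and that
\begin{description}
\item[(D1)] $\det I_t\to\infty$ and $\vp_t^TI_t^{-1}\vp_t\to0$;
\item[(D2)] there is a constant $\kappa$ such that, for large $t$, $\det I_u\ge\kappa\det I_t$ implies $I_u\ge2I_t$.
\end{description}

Let $n_k$ be the first $t$ with $\det I_t\ge2^k$. The set of integers $\cT_k=(n_k,n_{k+1}]$ is called the $k$th {\bf epoch}. For $t\in\cT_k$ put
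$$
A_k=I_{n_k}^{1/2},\qquad \bar\vp_t=A_k^{-1}\vp_t,\qquad h_t=\|\bar\vp_t\|^2 .
$$
The {\bf measure} of a set $J$ of times is $h(J)=\sum_{t\in J}h_t$, and $h[t,u]$ is the measure of the window $[t,u]$. When $t$ and $k$ appear together, $\cT_k$ is the epoch that contains $t$.

By (D1), $\det I_t/\det I_{t-1}\to1$. So the eigenvalues of $A_k^{-1}A_{k+1}^2A_k^{-1}$ are at least 1, and their product tends to 2. Hence $h_t\to0$ and, for large $k$,
$$
A_k^2\le I_t\le3A_k^2,\qquad 1/2\le h(\cT_k)\le2 .
$$
We disregard finitely many initial epochs. By (D2), $\|A_k^{-1}A_l\|\le C2^{-c(k-l)}$ for $l\le k$. So $\lambda_m(A_k)$ grows at least geometrically and, for any matrices $B_l$,
\begin{equation}\label{sum}
\Big\|A_k^{-1}\sum_{l\le k}B_l\,A_k^{-1}\Big\|\le C\sum_{l\le k}2^{-c(k-l)}\,\|A_l^{-1}B_lA_l^{-1}\| .
\end{equation}

Let $a_t$ be non-random $m\times q$ matrices, let $\bar a_t=A_k^{-1}a_t$, and let $G_t$ be as in \eqref{SA}. We call the weights {\bf regular} if $\|\bar a_t\|^2/h_t$ and $\|I_t^{1/2}G_t^{-1}I_t^{1/2}\|$ are bounded for large $t$. The least squares weights $a_t=\vp_t$ are regular. Put
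$$
Z_t^a=G_t^{-1}\sum_{s\le t}a_sX_s=\theta+G_t^{-1}\sum_{s\le t}a_s\ve_s ,
$$
and let $V_t^a$ be its covariance matrix. A procedure is {\bf asymptotically linear with weights $a$} at $\theta$ if $I_t^{1/2}(\hat\theta_t-Z_t^a)\to0$ in $P_\theta$-probability.

For $\delta>0$ and $1\le r\le m$, a window $[t,u]\subset\cT_k$ is {\bf $(r,\delta)$-flat} if
$$
\lambda_r\Big(\sum_{s=t}^u\bar a_s\bar a_s^T\Big)\le\delta\,h[t,u].
$$
Let $g_r^\delta(t)$ be the largest of $h_t$ and the measures of the $(r,\delta)$-flat windows that start at $t$. It is non-decreasing in $r$ and in $\delta$. Put
$$
\cN_t^\delta=\Big(\frac{\det I_t}{g_1^\delta(t)\cdots g_m^\delta(t)}\Big)^{1/2}.
$$
The condition that links the weights to the memory is
\begin{description}
\item[(M)] for every $\delta>0$,
$$
\lim_{L\to\infty}\ \limsup_{k\to\infty}\ h\{t\in\cT_k:\ \cN_t^\delta>LN_t\}=0 .
$$
\end{description}

\subsection{Martingales with finitely many values}

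The next result says that a martingale which responds to the noise in many directions must spread over many values.

\begin{proposition}\label{key}
Let $h_1,\dots,h_n$ be positive numbers with sum at most $2$. Let $M_0,\dots,M_n$ be adapted to a filtration $(\cF_t)$ and take finitely many values, and let $p_t$ be the value of $P(M_t=x)$ at $x=M_t$. Suppose that, for a constant $K\ge1$,
\begin{description}
\item[(P1)] $W_t=w_t(M_t)$ is a martingale in $\R^m$ with $E\|W_n\|^2\le K$;
\item[(P2)] $\ve_t$ is $\cF_t$-measurable and independent of $\cF_{t-1}$, with mean zero, covariance $\bf I$ and $E\|\ve_t\|^4\le K$.
\end{description}
Put
$$
c_t=E\{(W_t-W_{t-1})\ve_t^T\mid\cF_{t-1}\},\qquad c_t'=c_t\,1\{\|c_t\|^2\le Kh_t\},
$$
and compute $g_r^\delta(t)$ on $\{1,\dots,n\}$ with $c'$ in place of $\bar a$. Then for all $\delta,\zeta>0$ there is $L=L(m,K,\delta,\zeta)$ such that
$$
E\,h\Big\{t:\ p_{t-1}>L\prod_{r=1}^mg_r^\delta(t)^{1/2}\Big\}\le\zeta .
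$$
\end{proposition}

\pf {\em Step 1: a convex set for each state.} Put $h_{n+1}=1$, and let $\gamma$ be the uniform distribution on the closed unit ball of $\R^m$. A node is a pair $v=(t,x)$ with $0\le t\le n$ and $P(M_t=x)>0$. Give it the vector $w_v=w_t(x)$ and the mass $\mu_v=h_{t+1}P(M_t=x)$. The total mass is at most 3.

We treat the nodes one at a time, in order of decreasing $t$, and maintain a convex function $U$ on the ball. Initially $U=0$. At the node $v$, choose the number $b_v$ for which
$$
f_v(y)=y^Tw_v-b_v-U(y)\qquad\mbox{satisfies}\qquad\int\max(f_v,0)\,d\gamma=\mu_v .
$$
Then replace $U(y)$ by $\max(U(y),y^Tw_v-b_v)$. The set $Q_v=\{f_v\ge0\}$ is convex and, with $D_v=\max f_v$,
\begin{equation}\label{cap}
\mu_v\le D_v\,\gamma(Q_v).
\end{equation}
At all stages $U\ge0$ and $\int U\,d\gamma\le3$. Since $\gamma$ has mean zero and $D_v>0$, it follows that $-3\le b_v\le\|w_v\|$. A node $v'$ with a later time than $v$ was treated before $v$. Hence, for every $y$ in the ball,
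\begin{equation}\label{later}
b_{v'}-b_v\ge y^T(w_{v'}-w_v)+f_v(y).
\end{equation}

Write $b_t$, $D_t$, $Q_t$ for these objects at the node $(t,M_t)$. Taking for $y$ a maximiser of $f_v$ in \eqref{later} gives
$$
d_t:=E\{b_t-b_{t-1}\mid\cF_{t-1}\}\ge D_{t-1}>0,\qquad E\sum_td_t\le K^{1/2}+3 .
$$
Apply Lemma \ref{sun} to $d_t+\|W_t-W_{t-1}\|^2$. It gives $K_1=K_1(K,\zeta)$ such that, outside a predictable set of times of expected measure at most $\zeta/3$,
\begin{equation}\label{goodt}
E\big\{b_u-b_{t-1}\mid\cF_{t-1}\big\}+E\big\{\|W_u-W_{t-1}\|^2\mid\cF_{t-1}\big\}\le K_1h[t,u]\quad\mbox{for all }u\ge t .
\end{equation}
Consider a time $t$ at which \eqref{goodt} holds. Taking $u=t$ gives $D_{t-1}\le K_1h_t$, so that $p_{t-1}\le K_1\gamma(Q_{t-1})$ by \eqref{cap}.

By the theorem of John (1948), a convex body in $\R^m$ contains an ellipsoid whose $m$-fold dilation about its centre contains the body. For $Q_{t-1}$, let this ellipsoid have centre $y_0$, orthonormal axes $e_1,\dots,e_m$ and semi-axes $\sigma_1\le\dots\le\sigma_m\le1$. All of these are $\cF_{t-1}$-measurable, and
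\begin{equation}\label{john}
p_{t-1}\le K_1m^m\sigma_1\cdots\sigma_m .
\end{equation}

{\em Step 2: long axes give flat windows.} In this step, expectations and $L^p$ norms are conditional on $\cF_{t-1}$. Fix $u\ge t$ and put
$$
h=h[t,u],\qquad Y=e_i^T(W_u-W_{t-1}),\qquad Y'=\sum_{s=t}^ue_i^Tc_s'\ve_s .
$$
Use \eqref{later} with the two points $y=y_0\pm\sigma_ie_i$ of $Q_{t-1}$. This gives
$$
b_u-b_{t-1}\ge y_0^T(W_u-W_{t-1})+\sigma_i|Y| .
$$
By \eqref{goodt}, $\|Y\|_1\le K_1h/\sigma_i$ and $\|Y\|_2^2\le K_1h$. Burkholder's inequality gives $\|Y'\|_4^2\le C\sum_s\|e_i^Tc_s'\ve_s\|_4^2\le CK^{3/2}h$. Since $c_s'$ is either $c_s$ or zero, H\"older's inequality yields
\begin{equation}\label{holder}
E\sum_{s=t}^u\|e_i^Tc_s'\|^2=E\,YY'\le\|Y\|_1^{1/2}\|Y\|_2^{1/2}\|Y'\|_4\le K_2\,h\,(h/\sigma_i^2)^{1/4},
\end{equation}
where $K_2$ depends only on $K$ and $K_1$.

Let $0<\tau<1$ and fix $r$. If $h_t>\tau\sigma_r^2$, then $g_r^\delta(t)>\tau\sigma_r^2$. Otherwise let $u$ be the last index in $[t,n]$ with $h[t,u]\le\tau\sigma_r^2$. This index is $\cF_{t-1}$-measurable. By the minimax principle,
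$$
\lambda_r\Big(\sum_{s=t}^uc_s'c_s'^T\Big)\le\sum_{i\ge r}\sum_{s=t}^u\|e_i^Tc_s'\|^2 .
$$
So \eqref{holder} and Markov's inequality show that $[t,u]$ is $(r,\delta)$-flat, except with conditional probability at most $mK_2\tau^{1/4}/\delta$.

{\em Step 3: conclusion.} Discard the times $t$ for which $h[t,u']<\tau h_{u'+1}$ for some $u'\in[t,n]$. Their measure is at most $\tau\sum_{u'}h_{u'+1}\le3\tau$. For the other times, the window of Step 2 satisfies
$$
h[t,u]\ge\frac\tau2\,h[t,u+1]>\frac{\tau^2\sigma_r^2}2 .
$$
Thus $g_r^\delta(t)\ge\tau^2\sigma_r^2/2$ for all $r$, outside a set of expected measure at most $\zeta/3+3\tau+2m^2K_2\tau^{1/4}/\delta$. Choose $\tau$ to make this at most $\zeta$, and substitute in \eqref{john}. \qed

\subsection{The memory needed for asymptotic linearity}

\begin{theorem}\label{memory}
Suppose that (D1) and (D2) hold and that the weights $a$ are regular.
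\begin{description}
\item[(a)] If a procedure with $N_t$ states is asymptotically linear with weights $a$ at all $\theta$ in a set of positive Lebesgue measure, then (M) holds.
\item[(b)] If (M) holds and $1\le L_t\to\infty$, then there is a procedure with at most $L_tN_t$ states that is asymptotically linear with weights $a$ at every $\theta\in\R^m$.
\end{description}
\end{theorem}

\noindent{\bf Proof of (a).} Let $\theta$ be uniformly distributed on a bounded set of positive measure on which asymptotic linearity holds. By regularity and \eqref{sum}, $I_t^{1/2}(Z_t^a-\theta)$ is bounded in $L^2$. Hence $I_t^{1/2}(\hat\theta_t-\theta)$ is bounded in probability.

Fix $\theta$ for the moment, and put $n=n_{k+1}$ and $S=A_k^{-1}\sum_{s\le n}a_s\ve_s$. The vectors $S$ are bounded in $L^4$, uniformly in $k$. They differ by $o_P(1)$ from $A_k^{-1}G_n(\hat\theta_n-\theta)$, which is a function of $M_n$. Truncating this function to a large ball shows that
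$$
E_\theta\|S-E_\theta\{S\mid M_n\}\|^2\to0 .
$$
For $n_k\le t\le n$, let $W_t$ be the conditional expectation of $E_\theta\{S\mid M_n\}$ given $\cF_t$. By the Markov property, $W_t$ is a function of $M_t$. So Proposition \ref{key} applies on $\cT_k$, with a constant $K$ that does not depend on $k$ or $\theta$. We take $K\ge4\sup\|\bar a_t\|^2/h_t$. Then $\|c_t'-\bar a_t\|\le\|c_t-\bar a_t\|$, and Bessel's inequality gives
$$
E_\theta\sum_{t\in\cT_k}\|c_t'-\bar a_t\|^2\le E_\theta\|S-W_n\|^2\to0 .
$$

Fix $\delta,\zeta>0$. By the pathwise form of Lemma \ref{sun}, outside a set of times of expected measure $o(1)$ we have $\sum_{s=t}^u\|c_s'-\bar a_s\|^2\le\delta h[t,u]/4$ for all $u$. At such a time $t$, every window $[t,u]$ that is $(r,\delta/4)$-flat for $c'$ is $(r,\delta)$-flat for $\bar a$, by the perturbation inequality for singular values.

Now apply Proposition \ref{key} with $\delta/4$, average over $\theta$, and use Lemma \ref{count}. We obtain $L$ and $L'$, not depending on $k$, such that
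$$
\frac{(\det I_{t-1})^{1/2}}{L'N_t}\le p_{t-1}\le L\prod_{r=1}^mg_r^\delta(t)^{1/2}
$$
outside a subset of $\cT_k$ of expected measure at most $2\zeta+o(1)$. Here $g_r^\delta$ is computed from $\bar a$. These inequalities imply $\cN_t^\delta\le2LL'N_t$, which is a non-random statement. So the times at which it fails have measure at most $2\zeta+o(1)$, and (M) follows. \qed

\noindent{\bf Proof of (b).} We may assume that $L_t$ is non-decreasing. Let $K\ge1$ be a bound for $\|\bar a_t\|^2/h_t$. By (M) and a diagonal argument, there are $\delta_k\to0$ and $\Lambda_k$ such that
\begin{equation}\label{diag}
h\{t\in\cT_k:\cN_t^{\delta_k}>\Lambda_kN_t\}\to0,\qquad \Lambda_k\delta_k^{-m}\le L_{n_k}^{1/2}
\end{equation}
for large $k$. Call a time $t\in\cT_k$ {\em good} if $\cN_t^{\delta_k}\le\Lambda_kN_t$. In Steps 1--3 we fix a large $k$ and write $\delta=\delta_k$.

{\em Step 1: partitions.} For each $r$, cut $\cT_k$ into pieces from left to right. The piece that starts at $t_0$ is the longest $(r,2\delta)$-flat window starting there. If there is none, the piece is $\{t_0\}$ and is called {\em rough}. Let $J_r(t)$ be the piece that contains $t$. We claim that
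\begin{equation}\label{piece}
g_r^\delta(t)\le K\,h(J_r(t))/\delta .
\end{equation}
Indeed, let $[t,u]$ be $(r,\delta)$-flat and end beyond $J=J_r(t)$, and let $J$ start at $t_0$. Then $[t_0,u]$ is not $(r,2\delta)$-flat, so
$$
2\delta h[t_0,u]<\lambda_r\Big(\sum_{s=t_0}^u\bar a_s\bar a_s^T\Big)\le\delta h[t,u]+Kh(J).
$$
Hence $\delta h[t,u]<Kh(J)$, which proves \eqref{piece}.

For a flat piece $J$ of the $r$th partition, let $V(J)$ be spanned by $r-1$ leading eigenvectors of $\sum_{t\in J}\bar a_t\bar a_t^T$. Write $P_V$ for the orthogonal projection on a subspace $V$, and put $\dist(\bar a,V)=\|\bar a-P_V\bar a\|$. Then
\begin{equation}\label{resid}
\sum_{t\in J}\dist(\bar a_t,V(J))^2\le2m\delta\,h(J).
\end{equation}

{\em Step 2: lattices and weights.} For each $t$, define subspaces $\R^m=V_m\supset\dots\supset V_0=\{0\}$ with $\dim V_r=r$, as follows. If $J_r(t)$ is flat, $V_{r-1}$ is a hyperplane of $V_r$ that contains $P_{V_r}V(J_r(t))$. If it is rough, $V_{r-1}$ is any hyperplane of $V_r$. Let $v_r$ be a unit vector of $V_r$ orthogonal to $V_{r-1}$, and put
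$$
d_r=\Big(\delta\min_{r'\ge r}h(J_{r'}(t))\Big)^{1/2}\le1,\qquad {\cal L}_t=d_1\mathbb Zv_1+\dots+d_m\mathbb Zv_m .
$$
We make all choices by a fixed rule, so that $v_r$ and $d_r$ depend only on $J_r(t),\dots,J_m(t)$. By \eqref{piece} and the monotonicity of $g_r^\delta$ in $r$,
\begin{equation}\label{covol}
d_1\cdots d_m\ge(\delta K^{-1/2})^m\prod_rg_r^\delta(t)^{1/2}.
\end{equation}

Let $r_0$ be the largest $r$ for which $J_r(t)$ is rough, with $r_0=0$ if there is none. Put $\tilde a_t=A_kP_{V_{r_0}}\bar a_t$ at good times, and $\tilde a_t=0$ at other times. For $r>r_0$,
$$
\dist(\bar a_t,V_{r-1})\le\dist(\bar a_t,V_r)+\dist(\bar a_t,V(J_r(t))).
$$
So \eqref{resid} and \eqref{diag} give
\begin{equation}\label{close}
\sum_{t\in\cT_k}\|A_k^{-1}(\tilde a_t-a_t)\|^2\to0\qquad(k\to\infty).
\end{equation}

{\em Step 3: rounding.} The procedure keeps a vector $\hat S_t$, which changes only at good times. At a good time, express $A_k^{-1}(\hat S_{t-1}+\tilde a_tX_t)$ in the basis $v_1,\dots,v_m$. Round the $r$th coordinate at random, without bias, to a neighbouring multiple of $d_r$. Multiply the result by $A_k$ to obtain
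$$
\hat S_t=\hat S_{t-1}+\tilde a_tX_t+\rho_t\in A_k{\cal L}_t .
$$
The rounding errors $\rho_t$ are martingale differences.

Let $t'$ be the previous good time in $\cT_k$, and let $r_1$ be the largest $r$ with $J_r(t)\ne J_r(t')$. Put $r_1=0$ if there is no such $r$, and $r_1=m$ if $t'$ does not exist. Rough pieces are single points, so $r_0\le r_1$. For $r>r_1$, therefore, $v_r$ and $d_r$ have not changed since $t'$, and $A_k^{-1}\tilde a_t$ has no component along $v_r$. These coordinates need no rounding. The other coordinates have $d_r^2\le\delta h(J_{r_1}(t))$, and $t$ is the first good time in $J_{r_1}(t)$. Each piece of each partition is thus charged at most once, and
\begin{equation}\label{round}
\sum_{t\in\cT_k}\|A_k^{-1}\rho_t\|^2\le2m^2\delta_k\to0 .
\end{equation}

{\em Step 4: truncation.} Let $T_1<T_2<\dots$ be a sparse subsequence of the $n_k$, to be chosen below. The procedure begins idle. If it is idle at time $T_j$, it starts {\em run $j$} with $\hat S_{T_j}=0$, and keeps the number $j$ in its state. Put $\ell_k=\lambda_m(A_k)$ and
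$$
G_t^j=\sum_{T_j<s\le t}\tilde a_s\vp_s^T,\qquad
U_t^j=\Big\{S:\ \min_{\|z\|\le j}\|A_k^{-1}(S-G_t^jz)\|\le\ell_k\Big\}.
$$
If $\hat S_t\notin U_t^j$ at a good time, the run is abandoned and the procedure becomes idle. The output is $\hat\theta_t=(G_t^j)^{-1}\hat S_t$. It is zero if the procedure is idle or $G_t^j$ is singular.

We count the states at a good time. The ellipsoid $\{A_kz:\|z\|\le j\}$ can be covered by $Cj^m\ell_k^{-m}\det A_k$ balls of radius $\ell_k$. By \eqref{sum}, $\|A_k^{-1}G_t^jA_k^{-1}\|\le C$. So $A_k^{-1}U_t^j$ is covered by the same number of balls of radius $C\ell_k$. Since $d_r\le1\le\ell_k$, each of these contains at most $C\ell_k^m/(d_1\cdots d_m)$ points of ${\cal L}_t$. By \eqref{covol} and \eqref{diag}, run $j$ has at most
$$
Cj^m\delta_k^{-m}\cN_t^{\delta_k}\le Cj^mL_t^{1/2}N_t
$$
states. The sequence $L_t^{1/2}N_t$ is non-decreasing, so this bound also holds at the times that are not good. For $T_j\le t<T_{j+1}$ there are therefore at most $Cj^{m+1}L_t^{1/2}N_t$ states in all. This is at most $L_tN_t$ if each $T_j$ is large enough.

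{\em Step 5: asymptotic linearity.} Imagine run $j$ started at $T_j$ and never abandoned. Then
$$
R_t^j=\hat S_t-G_t^j\theta=\sum_{T_j<s\le t}(\tilde a_s\ve_s+\rho_s)
$$
is a martingale, and $E\|A_k^{-1}R_t^j\|^2\le C$ by \eqref{sum} and \eqref{round}. If $j\ge\|\theta\|$, the run can be abandoned in $\cT_k$ only if $\|A_k^{-1}R_t^j\|>\ell_k$ for some $t\in\cT_k$. By Kolmogorov's inequality this has probability at most $C\ell_k^{-2}$. As $\sum\ell_k^{-2}<\infty$, we may choose $T_j$ so that the total probability is at most $2^{-j}$. By the Borel--Cantelli lemma, some run almost surely lasts for ever.

For each fixed $j$, \eqref{sum}, \eqref{close} and \eqref{round} give
$$
A_k^{-1}(G_t^j-G_t)A_k^{-1}\to0,\qquad E\Big\|A_k^{-1}\Big(R_t^j-\sum_{s\le t}a_s\ve_s\Big)\Big\|^2\to0 .
$$
By regularity, $I_t^{1/2}(\theta+(G_t^j)^{-1}R_t^j-Z_t^a)\to0$ in probability. The number of the last run is almost surely finite, so $I_t^{1/2}(\hat\theta_t-Z_t^a)\to0$ in probability. \qed

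\begin{remark}{\rm
{\bf (a)} Within a run, once the matrices $G_t^j$ are invertible, the procedure can be written as
$$
\hat\theta_t=\hat\theta_{t-1}+(G_t^j)^{-1}\big[\tilde a_t(X_t-\vp_t^T\hat\theta_{t-1})+\rho_t\big].
$$
This is \eqref{SA} with projected weights and an added rounding noise. It is restarted when $\hat S_t$ leaves the moving set $U_t^j$. We call it a {\em rounded SA procedure}.

\noindent{\bf (b)} If (M) fails for $N_t$, then it also fails for $L_tN_t$ when $L_t\uparrow\infty$ slowly enough. So (M) is necessary and sufficient for asymptotic linearity to be attainable with $L_tN_t$ states for every $L_t\to\infty$.
}\end{remark}

\subsection{Optimality of stochastic approximation}

We now drop every assumption on the form of the estimator. In this subsection $\theta$ has a prior density $\pi$ that is continuously differentiable, with compact support and finite Fisher information. The symbols $P$ and $E$ include integration over $\theta$.

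\begin{theorem}\label{complete}
Suppose that (D1) and (D2) hold and that the errors are Gaussian. Suppose that a procedure with $N_t$ states satisfies
\begin{description}
\item[(R)] there are random vectors $\Delta_t$ such that $I_t^{1/2}(\hat\theta_t-\theta-\Delta_t)\to0$ in probability, and the matrices $R_t=E\Delta_t\Delta_t^T$ satisfy $\limsup\tr(I_tR_t)<\infty$.
\end{description}
Then for every $\zeta>0$ there are regular weights $a$ that satisfy (M) with the same $N_t$, and for which
$$
V_t^a\le(1+\zeta)R_t\qquad\mbox{for all large }t .
$$
Consequently, whenever $1\le L_t\to\infty$, there is a rounded SA procedure with at most $L_tN_t$ states that is asymptotically linear with these weights at every $\theta$.
\end{theorem}

\pf Let $K$ be a large constant and put $\eta=K^{-4}$. In this proof $C$ and $c$ do not depend on $K$. Cut every sufficiently late epoch into blocks of measure between $\eta$ and $3\eta$.

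{\em Step 1: the information kept from each block.} For a block $B=(s,s']\subset\cT_k$ put
$$
S_B=\sum_{t\in B}\bar\vp_t\ve_t,\qquad Y_B=E_\theta\{S_B\mid M_s,M_{s'}\},\qquad J_B=E\,Y_BY_B^T .
$$
The score of $M_t$ is $E_\theta\{\sum_{u\le t}\vp_u\ve_u\mid M_t\}$. Let $\cI_t$ be its second moment matrix, averaged over $\pi$. By the Markov property, the score of the pair $(M_s,M_{s'})$ is the score of $M_s$ plus $A_kY_B$. These two terms are orthogonal, so $\cI_{s'}\le\cI_s+A_kJ_BA_k$. In the same way, $\cI_t\le\cI_s+I_t-I_s$ for $t\in B$.

Let $\cJ_t$ be the sum of the matrices $A_lJ_BA_l$ over the blocks completed by time $t$, where $\cT_l$ is the epoch of $B$. Then $\cJ_t\le I_t$. By Lemma \ref{trees}, for large $t$,
\begin{equation}\label{RJ}
R_t^{-1}\le\cJ_t+4\eta A_k^2 .
\end{equation}
It follows from (R) that, if $K$ is large enough,
\begin{equation}\label{Jbounds}
cA_k^2\le\cJ_t\le3A_k^2 .
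\end{equation}

{\em Step 2: random weights.} Given $\theta$ and $M_s$, the martingale $W_t=E_\theta\{Y_B\mid\cF_t\}$, $s\le t\le s'$, is a function of $M_t$. It starts at zero, and its conditional second moment is at most $h(B)$. So Proposition \ref{key} applies conditionally on $\theta$ and $M_s$. With $c_t$ and $c_t'$ as defined there,
$$
E\sum_{t\in B}c_t\bar\vp_t^T=E\,Y_BS_B^T=J_B,\qquad E\sum_{t\in B}c_tc_t^T\le J_B ,
$$
the inequality being Bessel's. When $c_t'\ne c_t$ we have $\|c_t\|h_t^{1/2}\le K^{-1/2}\|c_t\|^2$. Since $\tr J_B\le h(B)$, this gives
\begin{equation}\label{means}
\Big\|E\sum_{t\in B}c_t'\bar\vp_t^T-J_B\Big\|\le K^{-1/2}h(B),\qquad E\sum_{t\in B}c_t'c_t'^T\le J_B .
\end{equation}
For each block, draw an independent copy of $\theta$ and of the whole experiment. Put $\bar a_t=c_t'$ on that block, computed from that copy. Then $\|\bar a_t\|^2\le Kh_t$.

{\em Step 3: a good realisation.} The block sums of $\bar a_t\bar\vp_t^T$ and of $\bar a_t\bar a_t^T$ are independent across blocks and have norms at most $3K\eta$. An epoch has at most $2/\eta$ blocks. By Kolmogorov's inequality, with probability at least $1-36/K$, all partial sums of both sequences over the blocks of $\cT_k$ are within $K^{-1/2}$ of their means.

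A window that is flat within a block is flat within the epoch. Also, $I_t^{1/2}(\hat\theta_t-\theta)$ is bounded in probability by (R). So Proposition \ref{key} and Lemma \ref{count}, applied in each block, give for every integer $i\ge1$ numbers $\Lambda_i$ and $k_i$ such that
$$
E\,h\{t\in\cT_k:\cN_t^{1/i}>\Lambda_iN_t\}\le8^{-i}\qquad(k\ge k_i).
$$
By Markov's inequality, with probability at least $2/3$ these sets have measure at most $2^{-i}$, simultaneously for all $i$ with $k_i\le k$.

Take $K>108$. In each late epoch we can then fix a realisation with both of the above properties. Put $a_t=A_k\bar a_t$ in these epochs, and $a_t=0$ before them. These weights are non-random. They satisfy (M), because $\cN_t^\delta\le\cN_t^{1/i}$ whenever $i\ge1/\delta$.

An unfinished block contributes at most $3K\eta$ to either sum. So \eqref{means} and \eqref{sum} give
$$
\|A_k^{-1}(G_t-\cJ_t)A_k^{-1}\|\le CK^{-1/2},\qquad\sum_{s\le t}a_sa_s^T\le\cJ_t+CK^{-1/2}A_k^2 .
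$$
By \eqref{Jbounds}, the weights are regular when $K$ is large. Using also \eqref{RJ}, we obtain
$$
V_t^a\le(1+CK^{-1/2})\,\cJ_t^{-1}\le(1+CK^{-1/2})(1+C\eta)\,R_t .
$$
It remains to take $K$ large. The last assertion follows from Theorem \ref{memory}(b). \qed

\begin{remark}{\rm
{\bf (a)} With $\Delta_t=\hat\theta_t-\theta$, the matrix $R_t$ is the Bayes mean square error. Condition (R) also covers the rounded SA procedures themselves, with $R_t=V_t^a$. So the attainable error matrices are described, up to the factors $L_t$ and $1+\zeta$, by the regular weights that satisfy (M).

\noindent{\bf (b)} The theorems do not determine constant factors in the number of states. They do not cover designs that depend on the data, or designs that violate (D2). For the rounded procedures we claim approximation in probability, and not convergence of moments.
}\end{remark}

\section{Special models and examples}\label{examples}

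\subsection{Least squares}

In this subsection $q=1$ and $a_t=\vp_t$. Call $\nu_t$ the {\bf critical order} if asymptotic linearity on a set of positive measure is impossible with $o(\nu_t)$ states, and is possible at every $\theta$ with $L_t\nu_t$ states whenever $L_t\to\infty$. For $\delta<1/m$ no window is $(1,\delta)$-flat, so $g_1^\delta(t)=h_t$. It is enough to check (M) for such $\delta$.

\begin{example}{\rm
Let $m=1$. Then (D2) holds automatically, and $\cN_t^\delta\asymp I_t/|\vp_t|$. For $\vp_t=t^{-1/2}$, the critical order is $t^{1/2}\log t$. In a bounded interval only about $(\log t)^{1/2}$ parameter values can be told apart. So the estimate takes about $\frac12\log_2\log t$ bits, while keeping it up to date takes about $\frac12\log_2t$ bits.
}\end{example}

\begin{example}{\rm
Let $\vp_t=(1,t,\dots,t^{m-1})^T$. Then $I_t$ lies between two constant multiples of ${\rm diag}(t,t^3,\dots,t^{2m-1})$. Hence (D1) and (D2) hold, $\det I_t\asymp t^{m^2}$ and $h_t\asymp1/t$. Since $g_r^\delta\le2$, we have $\cN_t^\delta\ge ct^{(m^2+1)/2}$.

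Within an epoch, $\|\bar\vp_u-\bar\vp_t\|\le C|u-t|t^{-3/2}$. So every window of length at most $c\delta^{1/2}t$ is $(r,\delta)$-flat for all $r\ge2$. Therefore $g_2^\delta,\dots,g_m^\delta$ are bounded away from zero outside any fixed final fraction of each epoch. The critical order is
$$
t^{(m^2+1)/2}.
$$
}\end{example}

\begin{example}\label{runs}{\rm
Let $e_1,\dots,e_m$ be the standard basis and let $0\le\alpha<1$. Cut time into cycles. In a cycle that starts at time $s$, take $\vp_t=e_1$ for $\lceil s^\alpha\rceil$ steps, then $\vp_t=e_2$ for as many steps, and so on. Whatever the value of $\alpha$, $I_t\sim(t/m){\bf I}$.

For $\delta<1/(2m)$, no window longer than $Ct^\alpha$ is flat, so $g_r^\delta(t)\le Ct^{\alpha-1}$. For $r\ge2$, the rest of the current run of equal regressors is $(r,\delta)$-flat, as far as it lies in the epoch. So $g_r^\delta(t)\ge\zeta t^{\alpha-1}$ outside a set of measure $O(\zeta)$ in each epoch. The critical order is
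$$
t^{\,m-\alpha(m-1)/2}.
$$
Thus the order of the observations changes the exponent of the memory, although it does not affect the asymptotic distribution of the estimator.
}\end{example}

\subsection{The optimal risk below the critical order}

Theorem \ref{complete} gives the optimal risk when there is too little memory for least squares. In the next example this risk is a continuous function of the memory exponent, and its shape is set by the design.

\begin{example}{\rm
Let $m=2$, $q=1$, and let the errors be Gaussian. Cut time into stretches, where a stretch that starts at $s$ has length $\lceil s/\log(s+2)\rceil$. In this stretch let $e_1$ and $e_2$ alternate in runs of length $\lceil s^\alpha\rceil$. The exponent $\alpha$ depends on the stretch and lies in a fixed interval $[0,\alpha^*]$ with $\alpha^*<1$. Let $\alpha(t)$ be the exponent in force at time $t$. Suppose that the empirical distribution function of $\alpha(1),\dots,\alpha(n)$ converges to a continuous function $F$. Then $I_t\sim(t/2){\bf I}$, and least squares has $t\tr V_t^a\to4$.

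Let $3/2<\beta<2$. We show that, over all procedures with $t^\beta$ states that satisfy (R),
\begin{equation}\label{risk}
\inf\ \limsup_{t\to\infty}\ t\tr R_t=\frac8{2-F(4-2\beta)} .
\end{equation}

For the upper bound, fix a small $\zeta>0$. In stretches with $\alpha\le4-2\beta+\zeta$, use only the observations at $e_1$ in the first half, and only those at $e_2$ in the second half. In the other stretches use all observations. Put $a_t=\vp_t$ for the observations used, and $a_t=0$ for the rest. Then $t\tr V_t^a\to8/(2-F(4-2\beta+\zeta))$. As in Example \ref{runs}, outside sets of arbitrarily small measure, $\cN_t^\delta$ is $O(t^{3/2}\log^{1/2}t)$ in stretches of the first kind and $O(t^{2-\alpha/2})$ in the others. So (M) holds with $N_t=t^{\beta-\zeta/2}$, and Theorem \ref{memory}(b) applies with $L_t=t^{\zeta/2}$.

For the lower bound, Theorem \ref{complete} lets us consider only regular weights that satisfy (M) with $N_t=t^\beta$. Let $n$ be the end of an epoch and put $w_t=nG_n^{-1}a_t$. These vectors are bounded, and
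$$
\sum_{t\le n}w_t^T\vp_t=2n,\qquad\sum_{t\le n}\|w_t\|^2=n^2\tr V_n^a .
$$
Fix $\delta,\zeta>0$. By (M), $\cN_t^\delta\le t^\beta\log t$ for all but $o(n)$ times $t\le n$. Every large $t$ with this property starts a window of one of two kinds. Either it starts a $(1,\delta)$-flat window, or $g_1^\delta(t)=h_t$ and it starts a $(2,\delta)$-flat window of length at least $ct^{4-2\beta}/\log^2t$. Working from left to right, choose disjoint windows of these kinds that cover all such times.

Put $P_t=0$ on windows of the first kind, and $P_t={\bf I}$ outside the windows. On a window of the second kind, let $P_t$ be the projection on the leading eigenvector of the sum of $w_sw_s^T$ over the window. By flatness, $\sum_{t\le n}\|w_t-P_tw_t\|^2\le C\delta n$.

Call $t$ fast if $\alpha(t)\le4-2\beta-\zeta$. A window of the second kind is much longer than the runs at fast times. So its fast times are divided equally between $e_1$ and $e_2$, up to a vanishing fraction of its length. On such a window $\|P_te_1\|^2+\|P_te_2\|^2=1$. Hence
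$$
\sum_{t\le n}\|P_t\vp_t\|^2\le n\big(1-\tfrac12F(4-2\beta-\zeta)+o(1)\big).
$$
The Cauchy--Schwarz inequality now gives
$$
2\le(n\tr V_n^a)^{1/2}\big(1-\tfrac12F(4-2\beta-\zeta)+o(1)\big)^{1/2}+C\delta^{1/2}.
$$
Letting $n\to\infty$ and then $\delta,\zeta\to0$ completes the proof of \eqref{risk}.
}\end{example}

\subsection{Generalised linear models}

Let $q=1$. Let the $X_t$ be independent, with densities $\exp\{x\,\vp_t^T\theta-\psi(\vp_t^T\theta)\}$ with respect to a fixed measure that is not a point mass. Suppose that $\theta$ lies in a known bounded open convex set $\Theta$. Suppose also that all the values $\vp_t^T\theta$, $\theta\in\Theta$, lie in one compact subset of the interior of the natural parameter space. This covers logistic and Poisson regression with bounded regressors. Taking for $X_t$ the logarithm of the observation, it also covers regression for the shape parameter of the Gamma distribution. Put
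$$
I_t(\theta)=\sum_{s\le t}\psi''(\vp_s^T\theta)\vp_s\vp_s^T,\qquad
Z_t^*=\theta+I_t(\theta)^{-1}\sum_{s\le t}\vp_s\big(X_s-\psi'(\vp_s^T\theta)\big).
$$
Thus $Z_t^*$ is the linear statistic built from the likelihood score.

\begin{corollary}
In this model, under (D1) and (D2), Theorem \ref{memory} holds for $\theta\in\Theta$, with $Z_t^*$ in place of $Z_t^a$ and with (M) computed from $a_t=\vp_t$.
\end{corollary}

\pf The $\vp_t$ are bounded. The variances $\psi''(\vp_t^T\theta)$ are bounded away from zero and infinity, and the fourth moments are bounded.

For part (a), let $\ve_t$ be $X_t$ standardised under $P_\theta$. Repeat the proof with the weights $\psi''(\vp_t^T\theta)^{1/2}\vp_t$ and with $I_t(\theta)$ in place of $G_t$. A window that is $(r,\delta)$-flat for these weights is $(r,C\delta)$-flat for $\vp_t$, so (M) follows.

For part (b), Steps 1--3 are unchanged. In Step 4, replace the ball $\|z\|\le j$ by the closure $\bar\Theta$, and replace $G_t^jz$ by
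$$
\mu_t^j(z)=\sum_{T_j<s\le t}\tilde a_s\psi'(\vp_s^Tz).
$$
The count of states remains valid, because $\|A_k^{-1}(\mu_t^j(z)-\mu_t^j(z'))\|\le C\|A_k(z-z')\|$. The martingale in Step 5 is now $\hat S_t-\mu_t^j(\theta)$, and again some run lasts for ever.

As the output, take a minimiser $\hat\theta_t\in\bar\Theta$ of the residual $\|A_k^{-1}(\hat S_t-\mu_t^j(z))\|$. By \eqref{close} and \eqref{sum}, for fixed $j$ and uniformly in $z\in\bar\Theta$,
$$
A_k^{-1}\big(\mu_t^j(z)-\mu_t^j(\theta)\big)=\Big[A_k^{-1}\int_0^1I_t(\theta+u(z-\theta))\,du\ A_k^{-1}+o(1)\Big]A_k(z-\theta).
$$
The first matrix in the brackets is at least $c\,{\bf I}$, and the residual at $\theta$ is $O_P(1)$. Hence $A_k(\hat\theta_t-\theta)=O_P(1)$. For $z=\hat\theta_t$ and for $z=Z_t^*$, the bracket is therefore $A_k^{-1}I_t(\theta)A_k^{-1}+o_P(1)$. By \eqref{close} and \eqref{round}, the residual at $Z_t^*$ is then $o_P(1)$. Also, $Z_t^*\in\Theta$ with probability tending to one. So the residual at $\hat\theta_t$ is $o_P(1)$ too, which gives $A_k(\hat\theta_t-Z_t^*)=o_P(1)$. \qed

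\section{Appendix}

The first lemma is a predictable form of the rising sun inequality of F.~Riesz.

\begin{lemma}\label{sun}
Let $\xi_1,\dots,\xi_n\ge0$ be integrable. Call $t$ exceptional if
$$
E\Big\{\sum_{s=t}^u\xi_s\,\Big|\,\cF_{t-1}\Big\}>Kh[t,u]\qquad\mbox{for some }u\in[t,n].
$$
Then the expected measure of the exceptional times is at most $K^{-1}E\sum_s\xi_s$. The same holds in the pathwise form, in which the conditional expectation is omitted.
\end{lemma}

\pf Select the first exceptional time and the shortest window that makes it exceptional. Repeat this after the end of that window, and so on. The selected windows are disjoint and cover all exceptional times. The event that $[t,u]$ is selected belongs to $\cF_{t-1}$. So $K$ times their expected total measure is at most the expected sum of the $\xi_s$ over them. For the pathwise form, take every $\cF_t$ to be the whole $\sigma$-field. \qed

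\begin{lemma}\label{count}
Let $\theta$ have a density bounded by $\pi_0$, and consider a procedure with $N_t$ states. For $0\le s\le t$, let $p_t$ be the value of $P_\theta(M_t=x\mid M_s)$ at $x=M_t$. Then for all $D,L>0$,
$$
P\Big\{p_t<\frac{(\det I_t)^{1/2}}{LN_t}\Big\}\le P\big\{\|I_t^{1/2}(\hat\theta_t-\theta)\|>D\big\}+\frac{\pi_0(2D)^m}L .
$$
\end{lemma}

\pf Let $\nu(\theta)$ be the number of states $x$ with $\|I_t^{1/2}(H_t(x)-\theta)\|\le D$. By Fubini's theorem, $E\nu(\theta)\le\pi_0N_t(2D)^m(\det I_t)^{-1/2}$. Given $\theta$ and $M_s$, those of these states whose probability is less than $p$ have total probability at most $p\,\nu(\theta)$. Take $p=(\det I_t)^{1/2}/(LN_t)$ and average. \qed

The last lemma is the van Trees inequality (see Gill and Levit (1995)), with a cut-off that allows for the remainder in (R).

\begin{lemma}\label{trees}
Under the conditions of Theorem \ref{complete}, $R_t$ is invertible for large $t$, and $R_t^{-1}\le\cI_t+o(1)I_t$.
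\end{lemma}

\pf Put $T=I_t^{1/2}(\hat\theta_t-\theta)$, $\bar R=I_t^{1/2}R_tI_t^{1/2}$ and $\bar\cI=I_t^{-1/2}\cI_tI_t^{-1/2}\le{\bf I}$. Let $\Gamma$ be $I_t^{-1/2}$ times the gradient in $\theta$ of $\log[\pi(\theta)P_\theta(M_t=x)]$, evaluated at $x=M_t$. The prior has finite Fisher information, so $E\Gamma\Gamma^T=\bar\cI+o(1)$.

Let $\chi$ be a smooth function with compact support and values in $[0,1]$, equal to 1 on the unit ball. Put $f(x)=x\chi(x/D)$. Integration by parts in $\theta$ gives
$$
Ef(T)\Gamma^T=Ef'(T)={\bf I}+O\big(P(\|T\|>D)\big).
$$
The function $f$ is bounded and Lipschitz, and $f(x)f(x)^T\le xx^T$. So (R) gives $Ef(T)f(T)^T\le\bar R+o(1){\bf I}$. The second moment matrix of $(f(T),\Gamma)$ is non-negative. Letting $t\to\infty$ and then $D\to\infty$, we obtain
$$
\begin{pmatrix}\bar R&{\bf I}\\ {\bf I}&\bar\cI\end{pmatrix}\ge-o(1)\,{\bf I}.
$$
Both diagonal blocks are bounded, so $\bar R\ge c\,{\bf I}$ for large $t$. Taking the Schur complement gives $\bar R^{-1}\le\bar\cI+o(1){\bf I}$. \qed

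\begin{thebibliography}{99}

\bibitem{B21} Berg, T., Ordentlich, O. and Shayevitz, O. (2021). Deterministic finite-memory bias estimation. {\em Conference on Learning Theory}. arXiv:2206.09390.

\bibitem{B24} Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

\bibitem{BGW} Braverman, M., Garg, S. and Woodruff, D.~P. (2020). The coin problem with applications to data streams. {\em Proceedings of FOCS 2020}.

\bibitem{BGZ} Braverman, M., Garg, S. and Zamir, O. (2022). Tight space complexity of the coin problem. {\em Proceedings of FOCS 2021}. ECCC TR21-083.

\bibitem{CZ} Chen, H.-F. and Zhu, Y.-M. (1986). Stochastic approximation procedures with randomly varying truncations. {\em Scientia Sinica Ser.~A} {\bf 29}.

\bibitem{C} Cover, T.~M. (1969). Hypothesis testing with finite statistics. {\em Ann. Math. Statist.} {\bf 40}.

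\bibitem{GL} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} {\bf 1}.

\bibitem{HC} Hellman, M.~E. and Cover, T.~M. (1970). Learning with finite memory. {\em Ann. Math. Statist.} {\bf 41}.

\bibitem{J} John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In {\em Studies and Essays Presented to R.~Courant on his 60th Birthday}. Interscience, New York.

\bibitem{K} Krylov, N.~V. (1976). Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. {\em Siberian Math. J.} {\bf 17}.

\bibitem{LR} Leighton, F.~T. and Rivest, R.~L. (1986). Estimating a probability using finite memory. {\em IEEE Trans. Inform. Theory} {\bf 32}.

\bibitem{S} Sharia, T. (2014). Truncated stochastic approximation with moving bounds: convergence. {\em Stat. Inference Stoch. Process.} {\bf 17}. arXiv:1101.0031.

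\bibitem{SZ} Sharia, T. and Zhong, L. (2016). Asymptotic behaviour of truncated stochastic approximation procedures. arXiv:1611.06752.

\bibitem{T} Tso, K. (1985). On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations. {\em Comm. Partial Differential Equations} {\bf 10}.

\bibitem{W} Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

\end{thebibliography}

\end{document}
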